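# Maximum Likelihood with Missing Data When p Is Proportional to n: Uniqueness and a Marchenko–Pastur Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the observed log-likelihood of an $n\times p$ multivariate normal data matrix with values missing completely at random. This function is not concave, and it is typically unbounded. We show that it is nevertheless well behaved once $n$ exceeds a constant multiple of $p$. For arbitrary covariance matrices and missingness patterns satisfying an information condition, it has exactly one stationary point within any prescribed factor of the true covariance. This point is the maximizer over that region and attains the optimal spectral-norm rate $\sqrt{p/n}$. With bounds imposed on the eigenvalues, EM and its pattern-wise incremental version converge to it from every starting value.

For independent variables and independently deleted entries, we determine the limiting spectrum of this estimator when $p/n$ tends to a sufficiently small positive constant. An explicit rational function of the estimator follows the Marchenko–Pastur law. The one unknown constant in this function solves a scalar equation and equals the limiting mean squared imputation error.

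## 1 Introduction and Motivation

The standard treatment of an incomplete continuous data matrix is to fit a multivariate normal model by maximum likelihood and to impute by conditional means (Dempster et al., 1977; Schafer, 1997). For monotone missingness the estimator is explicit (Anderson, 1957). Otherwise it is whatever an iterative algorithm returns, and it is justified by asymptotics in which the number of variables $p$ is fixed. With complete data much more is known. The estimator exists when $n\ge p$, its relative error in spectral norm is of order $\sqrt{p/n}$, and its eigenvalues follow the law of Marchenko and Pastur (1967). We establish counterparts of these three facts for incomplete data.

Our starting point is the pattern alternating algorithm *MissPA* of Städler, Stekhoven and Bühlmann (2010). They prove that its limit points are stationary if a certain level set is compact, and they set aside the question of global optimality because the likelihood can be multimodal. When many variables have scattered missing values, that level set is not compact (Proposition 2.1). It is then unclear whether a useful stationary point exists, whether it is unique, and how well it imputes.

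Earlier work does not settle these questions. Already for $p=2$, the likelihood equations have nine complex solutions (Hoşten and Sullivant, 2007). General results on incremental EM concern stationarity (Karimi et al., 2019). Balakrishnan et al. (2017) give local statistical guarantees for EM with missing covariates, but treat the covariance as known. Rates and spectral laws are available for explicit moment estimators (Lounici, 2014; Jurczak and Rohde, 2017). Closest in spirit is Zwiernik et al. (2017), who show that linear covariance models with *complete* data behave like concave problems when $n$ is a multiple of $p$. Their argument rests on the sample covariance matrix being sufficient, which fails here.

The difficulty is that about $p^2/2$ parameters are fitted to $O(p)$ rows, each of which involves the inverse of a different submatrix. We do not try to control the score uniformly in spectral norm. Instead we control it at estimators that are Lipschitz in the data and invariant under sign changes of the rows, and we construct a stationary point from such estimators. An exact identity then compares this point with all competitors.

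For the spectral law we approximate the estimator by an iteration whose distribution can be tracked. This strategy goes back to Bolthausen (2014) and Bayati and Montanari (2012), and Sur and Candès (2019) used it for the logistic likelihood. Our iteration is of the divergence-free type (Ma and Ping, 2017; Dudeja et al., 2023), which Xue et al. (2019) applied to low-rank recovery. We prove the required distributional result directly.

Section 2 introduces the model and the information condition. Section 3 treats existence, uniqueness and algorithms, and Section 4 gives the spectral law and the imputation error. Section 5 discusses what remains open. The two theorems are proved in the Appendix.

## 2 Setup

The rows of the data matrix $\mathbf X$ are $x_i=\Sigma_0^{1/2}g_i$, $i=1,\dots,n$, where the $g_i$ are independent $\mathcal N_p(0,I)$ and $\Sigma_0$ is positive definite. In row $i$ we observe the variables $o_i\subset\{1,\dots,p\}$. The sets $o_i$ are fixed, or random and independent of $\mathbf X$. By *independent deletion* we mean that each entry is missing independently with probability $q\in(0,1)$, and we put $\rho=1-q$.

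We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\circ$ for the entrywise product.

**Standardization and Observed Log-Likelihood.** We write a candidate covariance matrix as $\Sigma_0^{1/2}\Sigma\,\Sigma_0^{1/2}$. Thus the true parameter is $\Sigma=I$, and all errors below are relative errors. Let
$$\mathcal S_\kappa=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq\kappa I\}.$$
Let $A_i$ consist of the rows $o_i$ of $\Sigma_0^{1/2}$, and set
$$K_i=K_i(\Sigma)=A_i^\top(A_i\Sigma A_i^\top)^{-1}A_i,\qquad P_i=K_i(I),\qquad z_i=P_ig_i,\qquad y_i=K_iz_i .$$
Each $P_i$ is an orthogonal projection. The matrices $Z$ and $Y=Y(\Sigma)$ have rows $z_i$ and $y_i$. Up to a constant, the observed log-likelihood is
$$\ell(\Sigma)=-\frac12\sum_i\big(\log\det(A_i\Sigma A_i^\top)+z_i^\top K_iz_i\big).$$
Its gradient is $\frac n2\Gamma(\Sigma)$, where
$$\Gamma(\Sigma)=\frac1n\sum_i\big(y_iy_i^\top-K_i\big).$$
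With $K_i'=K_i(\Sigma')$ we have
$$K_i-K_i'=-K_i'(\Sigma-\Sigma')K_i,\qquad K_i\Sigma K_i=K_i=K_iP_i. \tag{1}$$
On $\mathcal S_\kappa$ we also have $\kappa^{-1}P_i\preceq K_i\preceq\kappa P_i$.

The following familiar degeneracy shows that the parameter space must be restricted.

**Proposition 2.1.** *Suppose that a set $o$, maximal under inclusion among $o_1,\dots,o_n$, occurs in fewer than $|o|$ rows. Then $\sup\ell=\infty$ almost surely.*

**Proof.** Almost surely some unit vector $v$ with support exactly $o$ is orthogonal to these rows. In the original coordinates, take the covariance $I-(1-\varepsilon)vv^\top$ and let $\varepsilon\to0$. Each row with pattern $o$ contributes $-\frac12\log\varepsilon+O(1)$. No other pattern contains $o$, so the other contributions stay bounded. $\Box$

Under independent deletion with $p\to\infty$ and $n$ polynomial in $p$, all patterns are distinct with probability tending to one, and the proposition applies.

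**The Information Condition.** Up to the factor $n/2$, the Fisher information is the operator
$$\mathcal J(H)=\frac1n\sum_iP_iHP_i$$
on symmetric matrices. For complete data it is the identity. We assume that, for some $\lambda\in(0,1]$,
$$\|\mathcal J(H)\|\ge\lambda\|H\|\quad\text{for all symmetric }H. \tag{2}$$
In particular, all eigenvalues of $\mathcal J$ are at least $\lambda$. No complete row is required.

**Proposition 2.2.**

(a) *Condition (2) holds if $\frac1n\sum_i\operatorname{Cov}(x_i\mid x_{i,o_i})\preceq(\frac12-\lambda)\Sigma_0$. In particular, it holds for arbitrary patterns if $\Sigma_0$ has condition number $\chi$ and each variable is missing in at most a fraction $(\frac12-\lambda)/\chi$ of the rows.*

(b) *Under independent deletion with any $q<1$ and diagonal $\Sigma_0$, condition (2) holds with $\lambda=\rho^2/4$ with probability tending to one, provided that $p\to\infty$ and $p/n$ stays below a positive constant depending on $q$.*

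**Proof.** (a) With $Q_i=I-P_i$, the assumption says that $\|\frac1n\sum Q_i\|\le\frac12-\lambda$. The matrix $O_i=I-2Q_i$ is orthogonal, and
$$H-P_iHP_i=\tfrac12(Q_iH+HQ_i)+\tfrac14(H-O_iHO_i).$$
Averaging gives $\|H-\mathcal J(H)\|\le(1-\lambda)\|H\|$. For the second claim, note that the $i$th conditional covariance has norm at most $\|\Sigma_0\|$ and is supported on the missing variables.

(b) Write $P_i=\rho I+\operatorname{diag}(\xi_i)$ and $B=\operatorname{diag}(\frac1n\sum\xi_i)$. Then
$$\mathcal J(H)=\rho^2H+\rho(BH+HB)+\Big(\frac1n\sum_i\xi_i\xi_i^\top\Big)\circ H .$$
With probability tending to one, $B$ and $\frac1n\sum\xi_i\xi_i^\top-\rho qI$ have norm $O(\sqrt{p/n})$ (Vershynin, 2018). By Schur's inequality $\|A\circ H\|\le\|A\|\|H\|$, the matrix $\mathcal J(H)$ is then within $O(\sqrt{p/n})\|H\|$ of $\rho^2H+\rho q\operatorname{diag}H$. The latter map has inverse $H\mapsto\rho^{-2}(H-q\operatorname{diag}H)$, of norm at most $2/\rho^2$. $\Box$

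## 3 Existence, Uniqueness and Computation

### 3.1 The Likelihood Has a Single Maximum

**Theorem 3.1.** *For $\lambda\in(0,1]$ and $\kappa\ge2$ there is $C_0=C_0(\lambda,\kappa)$ with the following property. Assume (2), and let $k$ be an integer with $p\le k\le n/C_0$. With probability at least $1-Ce^{-k}$, where $C$ is an absolute constant, $\ell$ has a stationary point $\hat\Sigma\in\mathcal S_2$ such that:*

(a) $\|\hat\Sigma-I\|\le C\lambda^{-2}\sqrt{k/n}$.

(b) *For all $\Sigma\in\mathcal S_\kappa$,*
$$\langle\Gamma(\Sigma),\hat\Sigma-\Sigma\rangle\ge\frac{\lambda}{4\kappa^2}\|\hat\Sigma-\Sigma\|_F^2. \tag{3}$$
*Hence $\hat\Sigma$ is the only stationary point in $\mathcal S_\kappa$ and the unique maximizer of $\ell$ over $\mathcal S_\kappa$.*

(c) $\|\hat\Sigma-I-\mathcal J^{-1}\Gamma(I)\|_F\le C\lambda^{-3}\sqrt{k/n}\,\|\hat\Sigma-I\|_F$.

The proof is in Appendix A. Inequality (3) says that $\ell$ increases strictly along every segment from a point of $\mathcal S_\kappa$ to $\hat\Sigma$. With $k=p$, both the sample size and the rate in (a) are of the best possible order, even for complete data. Part (c) is the classical efficient expansion of the maximum likelihood estimator. It holds with vanishing relative error whenever $p/n\to0$.

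### 3.2 Consequences for EM and MissPA

Whenever EM or MissPA reaches a stationary point in $\mathcal S_\kappa$, that point is $\hat\Sigma$. A simple safeguard guarantees convergence.

Suppose it is known that $aI\preceq\Sigma_0\preceq bI$. Let $\mathcal C$ be the set of covariance matrices whose eigenvalues, in the original coordinates, lie in $[a/2,2b]$. The M-Step restricted to $\mathcal C$ clips the eigenvalues of $\mathcal T/n$ to this interval, where $\mathcal T$ is the completed sufficient statistic.

**Proposition 3.1.** *On the event of Theorem 3.1 with $\kappa=2b/a$, EM with clipped M-Steps converges to $\hat\Sigma$ from every starting value. So does the version that updates one pattern at a time, that is, MissPA with M-Step2 of Städler et al. (2010).*

**Proof.** After standardization, $\mathcal S_2\subset\mathcal C\subset\mathcal S_\kappa$. No step decreases the variational lower bound of Neal and Hinton (1998), which is at most $\max_{\mathcal C}\ell$. An M-Step maximizes a strongly concave function of the inverse covariance over a convex set, so it gains at least a fixed multiple of the squared step length. Hence the step lengths tend to zero.

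The statistic $\mathcal T$ uses parameters that are at most one cycle old. Therefore every limit point $\bar\Sigma$ maximizes over $\mathcal C$ the EM surrogate based at $\bar\Sigma$. This surrogate has the same gradient as $\ell$ at $\bar\Sigma$, so $\langle\Gamma(\bar\Sigma),\hat\Sigma-\bar\Sigma\rangle\le0$. By (3), $\bar\Sigma=\hat\Sigma$. $\Box$

## 4 Spectral Law and Imputation Error

Now consider independent deletion with $\Sigma_0=I$. Any diagonal $\Sigma_0$ reduces to this case by rescaling. Let $\mathrm{MP}_c$ be the Marchenko–Pastur law with ratio $c$ and mean one. Put $\gamma=q/\rho$ and
$$\psi_R(x)=\frac{(x+\gamma)^2}{(1+\gamma R)(x+\gamma/R)} .$$
Since $\psi_1(x)=\rho x+q$, the function $\psi_R$ has an increasing analytic inverse near $1$ when $R$ is near $1$. For small $c$, define a number $R$ and a law $\nu$ by
$$\nu=\text{the image of }\mathrm{MP}_c\text{ under }\psi_R^{-1},\qquad \int\frac{\nu(dx)}{Rx+\gamma}=\rho. \tag{4}$$
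At $R=1$ the integral equals $\rho/(1-c)$. Its derivative in $R$ at $(R,c)=(1,0)$ is $-\rho^2$. By the implicit function theorem, (4) has a unique solution near $1$, and
$$R=1+c/\rho+O(c^2).$$

Let $\hat{\mathbf X}=Y(\hat\Sigma)\hat\Sigma$ be the data matrix completed by conditional means. As in Städler et al. (2010), the squared NRMSE is the mean of $(\mathbf X-\hat{\mathbf X})^2$ over the missing entries, divided by the empirical variance of these entries.

**Theorem 4.1.** *For every $q\in(0,1)$ there is $c_0>0$ such that the following limits hold in probability when $p/n\to c\in(0,c_0)$.*

(a) *The empirical eigenvalue distribution of $\hat\Sigma$ converges weakly to $\nu$. In particular, that of $\psi_R(\hat\Sigma)$ converges to $\mathrm{MP}_c$.*

(b) $\mathrm{NRMSE}^2\to R$.

(c) $p^{-1}\operatorname{tr}\hat\Sigma\to1+q(R-1)^2/R$.

The proof is in Appendix B.

**Remark 4.1.** Setting $R=1$ in $\psi_R$ gives the shifted Marchenko–Pastur law of the moment estimator (Jurczak and Rohde, 2017). For maximum likelihood, the imputation error feeds back into the spectrum. By (c), the variances are overestimated on average, an effect absent from complete data. The normalized trace of $\mathcal J^{-1}\Gamma(I)$ tends to zero, so $p/n\to0$ cannot be weakened to a small fixed ratio in the efficient expansion.

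## 5 Discussion and Extensions

Under condition (2), the observed likelihood needs only a constant factor more rows than the complete likelihood. It is then unimodal on a large region, and its maximizer there is computable and rate-optimal. For independent variables, its spectrum and imputation error are given by (4).

Our constants $C_0$ and $c_0$ are not sharp. If (4) is continued to larger $c$ with $R<2$, the left edge of $\nu$ reaches zero when $(1-\sqrt c)^2=\gamma R/(1+\gamma R)$. This suggests a phase transition for the existence of the estimator, which we have not proved. We make no claim about stationary points outside $\mathcal S_\kappa$. Spectral laws for correlated variables, missingness that depends on observed values, and penalized versions for $p\gg n$ are not covered.

## Appendix A: Proof of Theorem 3.1

Put $s=\sqrt{k/n}$, and let $g$ be the matrix with rows $g_i$. In this appendix $C$ denotes absolute constants. We write $[\xi]_k=(\mathbb E|\xi|^k)^{1/k}$, and $[A]_k=[\,\|A\|\,]_k$ for a matrix or operator $A$.

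We use two standard tools. First, a locally Lipschitz function $f$ of standard Gaussian variables satisfies
$$[f-\mathbb Ef]_k\le C\sqrt k\,[\,|\nabla f|\,]_k \tag{5}$$
(Pisier, 1986). Second, a spectral norm is comparable to a maximum over a net of unit vectors. For $k\ge p$, a maximum over $C^p$ points costs only a constant factor in $[\cdot]_k$.

### A.1 Three Estimates

**Lemma A.1.** *Let $M_i$ be deterministic symmetric $p\times p$ matrices with $\|M_i\|\le1$. On $(\mathbb R^{p\times p},\|\cdot\|_F)$, the operator*
$$\mathcal W(H)=\frac1n\sum_iM_iH(z_iz_i^\top-P_i)$$
*satisfies $[\mathcal W]_{2k}\le Cs$.*

**Proof.** We compare moments term by term, in the manner of Haagerup and Thorbjørnsen (1999). The operator is self-adjoint, and
$$\mathbb E\operatorname{Tr}\mathcal W^{2k}=n^{-2k}\sum_{i_1,\dots,i_{2k}}\operatorname{tr}(M_{i_1}\cdots M_{i_{2k}})\ \mathbb E\operatorname{tr}\prod_{l=1}^{2k}(z_{i_l}z_{i_l}^\top-P_{i_l}).$$
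By Wick's formula, the last expectation is a sum over pairings of the $4k$ vectors. Only equal indices are paired, and the centering removes pairs within one factor. A pairing contributes one trace of a product of projections for each of its loops. Each such trace has modulus at most $p$, and equals $p$ when all $P_i=I$. The trace of the $M$'s also has modulus at most $p$. Hence
$$\mathbb E\operatorname{Tr}\mathcal W^{2k}\le p\,\mathbb E\operatorname{tr}(g^\top g/n-I)^{2k}\le p^2(Cs)^{2k},$$
by the usual Wishart bound (Vershynin, 2018, Theorem 4.6.1). Finally, $p^{1/k}\le2$. $\Box$

Taking $M_i=I$ gives $[\frac1n\sum(z_iz_i^\top-P_i)]_{2k}\le Cs$. Thus $[Z]_{2k}\le C\sqrt n$, and for small $s$ we have $\|Z\|\le3\sqrt n$ outside probability $e^{-2k}$. From now on $\mathcal W$ denotes the operator with $M_i=P_i$.

**Lemma A.2.** *Let $\Delta(g)$ be a symmetric matrix that is unchanged when any row of $g$ changes sign. Suppose that, for all $g,g'$,*
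$$\|\Delta(g)\|\le r,\qquad\|\Delta(g)-\Delta(g')\|_F\le L\|g-g'\|_F/\sqrt n,$$
*where $L\ge1$, $Ls\le r$, and $r$ is below a small absolute constant. Then, at $\Sigma=I+\Delta$,*
$$[Y-Z]_{2k}\le Cr\sqrt n,\qquad[\Gamma(\Sigma)+\mathcal J(\Delta)]_k\le C(r^2+Ls).$$

**Proof.** The matrix $E=Y-Z$ has rows $e_i=(K_i-P_i)g_i$. By (1), $\|K_i-P_i\|\le2r$ and
$$de_i=(K_i-P_i)\,dg_i-K_i(d\Delta)y_i. \tag{6}$$
It follows that
$$\|dE\|_F\le\big(2r+2L\|Y\|/\sqrt n\big)\|dg\|_F. \tag{7}$$

Fix a unit vector $v$. The variable $v^\top e_i$ is odd in $g_i$, so it has mean zero. By (6) its gradient has norm at most $2r+4L|g_i|/\sqrt n$. Thus (5) gives $\mathbb E(v^\top e_i)^2\le Cr^2$, and $\mathbb E|Ev|\le Cr\sqrt n$. Apply (5) and (7) to $|Ev|$, and take the maximum over a net:
$$[E]_{2k}\le Cr\sqrt n+CLs\big(\sqrt n+[E]_{2k}\big).$$
The left side is finite and $Ls\le r$ is small, so the first claim follows.

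For the second claim, put $N=\frac1n\sum_i\big(e_iz_i^\top-(K_i-P_i)\big)$. By (1), $K_i-P_i=-P_i\Delta P_i+P_i\Delta K_i\Delta P_i$. Hence
$$\Gamma(\Sigma)+\mathcal J(\Delta)=\frac1n\sum_i(z_iz_i^\top-P_i)+N+N^\top+\frac{E^\top E}n+\frac1n\sum_iP_i\Delta K_i\Delta P_i .$$
Only $N$ remains to be bounded. Let $u,v$ be unit vectors, and integrate $(u^\top e_i)(g_i^\top P_iv)$ by parts in $g_i$. The first term of (6) cancels the centering in $N$, and the second gives $|\mathbb E\,u^\top Nv|\le4Ls$. The gradient of $u^\top Nv$ has norm at most
$$n^{-1}\big((2r+2L\|Y\|/\sqrt n)\|Z\|+\|E\|\big)+4L/\sqrt n .$$
In $[\cdot]_k$ this is at most $CL/\sqrt n$. By (5) and a net, $[N]_k\le CLs$. $\Box$

Call a pair $(g,\Delta)$ *$\beta$-good* if
$$\|Z\|\le3\sqrt n,\qquad\|\mathcal W\|\le\beta,\qquad\|\Delta\|\le\beta,\qquad\|Y(I+\Delta)-Z\|\le\beta\sqrt n .$$

**Lemma A.3.** *Let $(g,\Delta)$ and $(g',\Delta')$ be $\beta$-good with $\beta\le\frac12$. Denote their scores by $\Gamma,\Gamma'$, and put $H=\Delta-\Delta'$. Then*
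$$\|\Gamma-\Gamma'+\mathcal J(H)\|_F\le C\beta\|H\|_F+C\|g-g'\|_F/\sqrt n .$$

**Proof.** Write $\approx$ for equality up to an error of the stated size. By (1), $V=Y-Y'$ has rows $K_i'(z_i-z_i')-K_i'Hy_i$, and
$$\Gamma-\Gamma'=\frac1n\big(V^\top Y+Y^\top V-V^\top V\big)+\frac1n\sum_iK_i'HK_i .$$
The last average is $\approx\mathcal J(H)$.

In Frobenius norm, $V$ differs from the matrix with rows $-P_iHz_i$ by at most $C\|g-g'\|_F+C\beta\sqrt n\|H\|_F$. The latter matrix has Frobenius norm at most $3\sqrt n\|H\|_F$. Therefore
$$\frac{V^\top Y}n\approx-\frac1n\sum_iP_iHz_iz_i^\top=-\mathcal J(H)-\mathcal W(H)\approx-\mathcal J(H),$$
and likewise for the transpose.

Finally, $V=(Z-Z')+(E-E')$ with $E=Y-Z$ and $E'=Y'-Z'$. This gives
$$\|V^\top V\|_F\le\|V\|\,\|Z-Z'\|_F+2\beta\sqrt n\,\|V\|_F.$$
Since $\|V\|\le8\sqrt n$, we obtain $V^\top V/n\approx0$. $\Box$

### A.2 Existence

Consider the scoring iteration
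$$\Delta^0=0,\qquad\Delta^{t+1}=\Delta^t+\mathcal J^{-1}\Gamma(I+\Delta^t).$$
Set $L=C_1/\lambda$, $r=C_2Ls/\lambda$ and $\beta=C_3r$, with large absolute constants chosen in this order. If $C_0$ is large, then $\beta/\lambda$ is small. By Lemma A.3, the images of two $2\beta$-good pairs under one scoring step then differ in Frobenius norm by at most
$$\tfrac12\|\Delta-\Delta'\|_F+\tfrac12L\|g-g'\|_F/\sqrt n. \tag{8}$$

Let $\Omega_t$ be the set of $g$ for which $(g,\Delta^u)$ is $\beta$-good for all $u<t$ and $\|\Delta^u\|\le r$ for all $u\le t$. By (8), $\Delta^t$ is $L/\sqrt n$-Lipschitz on $\Omega_t$. Both $\Omega_t$ and $\Delta^t$ are invariant under sign changes of rows.

Extend $\Delta^t$ to all $g$ by Kirszbraun's theorem, average the extension over sign changes, and project it in Frobenius norm onto the convex set $\{\|\Delta\|\le r\}$. The result agrees with $\Delta^t$ on $\Omega_t$ and satisfies the assumptions of Lemma A.2. By Lemmas A.1 and A.2, Markov's inequality and (2), the following hold on $\Omega_t$ outside probability $4e^{-2k}$: the pair $(g,\Delta^t)$ is $\beta$-good, and
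$$\|\Delta^{t+1}\|\le\lambda^{-1}\|\Gamma(I+\Delta^t)+\mathcal J(\Delta^t)\|\le C\lambda^{-1}(r^2+Ls)\le r .$$
With $T=p+4$ we conclude that $\mathbb P(\Omega_{T+1})\ge1-4(T+1)e^{-2k}\ge1-Ce^{-k}$.

On $\Omega_{T+1}$, (8) gives
$$\|\Delta^{T+1}-\Delta^T\|_F\le2^{-T}r\sqrt p\le\beta/16.$$
Every $\Delta$ within Frobenius distance $\beta/8$ of $\Delta^T$ gives a $2\beta$-good pair, because by (1)
$$\|Y(I+\Delta)-Y(I+\Delta^T)\|_F\le8\sqrt n\,\|\Delta-\Delta^T\|_F .$$
So the scoring map is a contraction of this ball into itself. Its fixed point $\hat\Delta$ gives a stationary point $\hat\Sigma=I+\hat\Delta$, and $(g,\hat\Delta)$ is $2\beta$-good. This proves (a). Lemma A.3, applied to $(g,\hat\Delta)$ and $(g,0)$, proves (c).

### A.3 Uniqueness

Define
$$Q(\Sigma,H)=\frac1n\sum_i\operatorname{tr}\big(HK_i(\Sigma)H(z_iz_i^\top-P_i)\big).$$

**Lemma A.4.** *Let $\eta\in(0,1)$ and $\varepsilon=\eta/(120\kappa^2)$, and let $n/k$ be large enough in terms of $\eta$ and $\kappa$. With probability at least $1-3e^{-k}$,*
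$$|Q(\Sigma,H)|\le\eta\|H\|_F^2$$
*for all $\Sigma\in\mathcal S_\kappa$ and all symmetric $H$ with $\|\Sigma-I-H\|\le\varepsilon$.*

**Proof.** We work on the convex set of $g$ where $\|Z\|\le3\sqrt n$. Every $H$ in question belongs to one of the sets
$$\mathcal H_j=\{H:\ \|H\|\le\kappa,\ \ j-1\le\|H\|_F^2/\varepsilon^2<j\},\qquad j\ge1 .$$
If $H\in\mathcal H_j$, fewer than $j$ of its eigenvalues exceed $\varepsilon$ in modulus. So $\Sigma-I$ is within $2\varepsilon$, in spectral norm, of a matrix of rank less than $j$ and norm at most $\kappa$.

Covering the two $p\times j$ factors of that matrix yields a deterministic set $\mathcal N_j\subset\mathcal S_\kappa$ of size at most $(C\kappa/\varepsilon)^{2jp}$, containing a point $\Sigma'$ within $6\varepsilon$ of each such $\Sigma$. For $j=1$ we take $\Sigma'=I$. By (1),
$$|Q(\Sigma,H)-Q(\Sigma',H)|\le6\kappa^2\varepsilon\,(\|Z\|^2/n+1)\|H\|_F^2\le\tfrac\eta2\|H\|_F^2 .$$
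It remains to bound
$$\Xi=\sup_{0\ne H\in\mathcal H_j}|Q(\Sigma',H)|/\|H\|_F^2$$
by $\eta/2$ for every $j$ and every $\Sigma'\in\mathcal N_j$. For $j=1$ this follows from Lemma A.1 outside probability $e^{-k}$.

Let $j\ge2$. By Lemma A.1 with $M_i=K_i(\Sigma')/\kappa$, the event $\{\Xi\le\eta/4,\ \|Z\|\le3\sqrt n\}$ has probability at least $\frac12$. The gradient of $Q(\Sigma',H)$ in $g$ has norm at most $6\kappa^2\|H\|_F/\sqrt n$. Hence $\Xi$ is Lipschitz on our convex set with constant $6\kappa^2/(\varepsilon\sqrt{(j-1)n})$. Gaussian isoperimetry gives
$$\mathbb P(\Xi>\eta/2,\ \|Z\|\le3\sqrt n)\le e^{-a(j-1)n},\qquad a=a(\eta,\kappa)>0 .$$
For large $n/k$, the sum of these bounds over $\Sigma'\in\mathcal N_j$ and $j\ge2$ is at most $e^{-k}$. $\Box$

Now let $\Sigma\in\mathcal S_\kappa$ and $H=\Sigma-\hat\Sigma$. Hats denote quantities evaluated at $\hat\Sigma$. By (1),
$$y_i=\hat y_i-K_iH\hat y_i,\qquad\hat K_i-K_i=K_iH\hat K_i,\qquad K_iHK_i=K_i-K_i\hat\Sigma K_i .$$
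Substituting these in $\langle\Gamma(\hat\Sigma)-\Gamma(\Sigma),H\rangle$ and using $\Gamma(\hat\Sigma)=0$, we obtain the exact identity
$$-\langle\Gamma(\Sigma),H\rangle=\frac1n\sum_i\operatorname{tr}\big(HK_iH(\hat y_i\hat y_i^\top-\hat K_i)\big)+\frac1n\sum_i\hat y_i^\top HK_i\hat\Sigma K_iH\hat y_i .$$
In the second sum use $K_i\hat\Sigma K_i\succeq P_i/(2\kappa^2)$. Then replace $\hat y_i$ by $z_i$ and $\hat K_i$ by $P_i$. Since $(g,\hat\Delta)$ is $2\beta$-good, this costs at most $C\kappa\beta\|H\|_F^2$. Thus
$$-\langle\Gamma(\Sigma),H\rangle\ge Q(\Sigma,H)+\frac{\langle H,\mathcal J(H)+\mathcal W(H)\rangle}{2\kappa^2}-C\kappa\beta\|H\|_F^2 .$$
Apply Lemma A.4 with $\eta=\lambda/(8\kappa^2)$, noting that $\|\Sigma-I-H\|\le2\beta$. For large $C_0$ we have $2\beta\le\varepsilon$, and the terms involving $\mathcal W$ and $\beta$ together cost at most $\eta\|H\|_F^2$. This proves (3). $\Box$

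## Appendix B: Proof of Theorem 4.1

We construct an approximate stationary point with known spectrum and compare it with $\hat\Sigma$ by (3).

### B.1 An Auxiliary Iteration

Put $\tau=\gamma/R$ and $\sigma^2=1+\gamma R$. Let $\mu$ be $\mathrm{MP}_c$ dilated by $\sigma^2$, and let $J$ be its support. For $w\in J$ let $x(w)=\psi_R^{-1}(w/\sigma^2)$, and extend $x(\cdot)$ continuously by constants outside $J$. By (4),
$$w=\frac{(x+\gamma)^2}{x+\tau}\ \text{ on }J,\qquad\int\frac{d\mu}{x+\tau}=\rho R,\qquad\int w\,d\mu=\sigma^2. \tag{9}$$
Define
$$f_*=\frac1{\rho(x+\gamma)}-1,\qquad h=\frac{\tau}{q(x+\tau)}-1 .$$
From (9) we get $\int h\,d\mu=0$ and $\int w(x+\gamma)^{-1}d\mu=1+(\gamma-\tau)\rho R=\rho\sigma^2$. Therefore $f=f_*$ satisfies
$$\int wf\,d\mu=0,\qquad\int wf^2\,d\mu=R-1. \tag{10}$$

As $c\to0$, the functions $x-1$, $f_*$ and $h$ tend to zero uniformly, while $f_*'$ stays bounded on $J$. We choose $c_0$ so that $\frac12\le x\le2$, $|h|\le\rho/2$, and $f=f_*$ satisfies
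$$\gamma\Big(\sup_J|f|+2\sqrt c\,(\max J)\sup_J|f'|\Big)^2<\frac12. \tag{11}$$
We also take $c_0$ small enough for Proposition 2.2(b) and Theorem 3.1 to apply with $\kappa=2$ and $k=p$.

Fix $\eta\in(0,1)$. Approximate $f_*$ in $C^1(J)$ by a polynomial, then shift and rescale it slightly. This gives a polynomial $f$ that satisfies (10), (11) and $\int w(f-f_*)^2d\mu<\eta^2$.

Let $D$ be the $n\times p$ indicator matrix of the observed entries, and set
$$U=D\circ\mathbf X/\rho,\qquad S=D/\rho-1\ \text{ (entrywise)},\qquad F(G)=G\,f(G^\top G/n).$$
For positions $e=(i,a)$, the pairs $(U_e,S_e)$ are independent and centered, with $\mathbb EU_e^2=1/\rho$, $\mathbb ES_e^2=\gamma$ and $\mathbb EU_eS_e=0$. The iteration is
$$G^t=a_tU+S\circ F^{t-1},\qquad F^t=F(G^t),\qquad t\ge0, \tag{12}$$
where $F^{-1}=0$, $a_0=\sigma\sqrt\rho$, and $a_t=1$ for $t\ge1$. The number of steps stays fixed as $n\to\infty$.

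### B.2 The Iterates Behave Like Gaussian Matrices

**Notation.** An *even word* is a product, possibly empty, of matrices $(G^u)^\top G^v/n$, or a product of matrices $G^u(G^v)^\top/n$. An *odd word* is some $G^u$ times a $p\times p$ even word. A superscript $(e)$ means that a quantity is recomputed with $U_e=S_e=0$. It is then independent of $(U_e,S_e)$.

In this subsection, $O(\cdot)$ denotes a bound in every fixed $L^j$ norm, uniform over positions, and $\operatorname{av}$ denotes the average over positions. An $O(1)$ array $(\xi_e)$ is *negligible* if $\mathbb E\operatorname{av}\xi_e^2\to0$. By Hölder's inequality, multiplication by an $O(1)$ array preserves negligibility. We write $\simeq$ for equality up to a negligible array.

**Preliminary Bounds.** Condition on $D$. Each $G^t$ is odd in $\mathbf X$, and its Jacobian in $\mathbf X$ has norm bounded by a polynomial in $\|G^u\|/\sqrt n$, $u<t$. Apply (5) with exponent $jn$ to $v^\top G^tv'$, and take the maximum over nets of unit vectors $v,v'$. Induction on $t$ gives
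$$[G^t]_{jn}\le C_{t,j}\sqrt n\quad\text{for every }j.$$

By (5) again, the entries of odd words are $O(1)$. Changing the sign of a row or column of $\mathbf X$ does the same to every $G^t$. So the off-diagonal entries of even words have mean zero, and by (5) they are $O(n^{-1/2})$. All these bounds also hold for the recomputed quantities.

Let $\delta_e$ be the matrix unit at $e$, and put $V^t=G^t-G^{t,(e)}$. Then
$$V^t=G_e^t\delta_e+S^{(e)}\circ\big(F^{t-1}-F^{t-1,(e)}\big), \tag{13}$$
so $\|V^t\|_F=O(1)$ by induction. Recomputation therefore changes even words by $O(n^{-1/2})$ in norm. For an odd word $\phi$, with $\nabla_u$ denoting the formal derivative in the letter $G^u$, we get
$$\Big\|\phi-\phi^{(e)}-\sum_u(\nabla_u\phi)V^u\Big\|_F=O(n^{-1/2}). \tag{14}$$

Call an operator on $\mathbb R^{n\times p}$ *elementary* if it is a fixed linear combination of maps $H\mapsto AHB$ and $H\mapsto\phi H^\top\phi'/n$, where $A,B$ are even words and $\phi,\phi'$ are odd words. Every $\nabla_u\phi$ is elementary. Viewed as a matrix indexed by positions, an elementary operator has the following properties.

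- Its norm is $O(1)$, and recomputation changes it by $O(n^{-1/2})$ in norm.
- Its largest off-diagonal entry is $O(n^{-1/3})$, by a union bound in high moments.
- At $e=(i,a)$, the two basic maps have diagonal entries $A_{ii}B_{aa}$ and $O(1/n)$, respectively.

Let $\mathsf S$ be the diagonal operator $H\mapsto S\circ H$.

**Lemma B.1.** *Let $j\ge1$ and let $\mathcal B_0,\dots,\mathcal B_j$ be elementary. If $\mathcal B_1,\dots,\mathcal B_j$ have negligible diagonals, then so does $\mathcal P=\mathcal B_0\mathsf S\mathcal B_1\cdots\mathsf S\mathcal B_j$.*

**Proof.** By assumption and induction on $j$, each $\mathcal P_l=\mathcal B_1\mathsf S\cdots\mathsf S\mathcal B_l$ with $1\le l\le j$ has negligible diagonal. Let $\Lambda$ be the diagonal part of $\mathcal P$. Cyclicity of the trace gives
$$\operatorname{av}\mathcal P_{ee}^2=\operatorname{av}S_e\chi_e,\qquad\chi_e=(\mathcal P_j\Lambda\mathcal B_0)_{ee}.$$
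Since $\mathbb ES_e\chi_e^{(e)}=0$, it suffices to show that $\chi_e\simeq\chi_e^{(e)}$. We pass from one to the other in three stages.

First set $S_e=0$ in the explicit factors $\mathsf S$ inside $\Lambda$. This changes $\mathcal P$ by an operator of rank at most $j$ and norm $O(1)$, so it changes the diagonal by $O(1)$ in $\ell_1$ norm. The effect on $\chi_e$ is $O(1)|(\mathcal P_j)_{ee}|+O(n^{-1/3})$.

Next do the same in the explicit factors $\mathsf S$ of $\mathcal P_j$, from right to left. Each change contributes $O(1)(\mathcal P_l)_{ee}$ for some $l<j$.

Finally recompute all the $\mathcal B_l$, at cost $O(n^{-1/2})$. All three changes are negligible. $\Box$

**Lemma B.2.** *Suppose that $\mathcal F_u=\nabla F(G^u)$ has negligible diagonal for all $u<t$. Then every odd word $\phi$ in $G^0,\dots,G^t$ satisfies*
$$\phi_e\simeq\phi_e^{(e)}+\sum_{u\le t}(\nabla_u\phi)_{ee}\,G_e^u .$$

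**Proof.** We claim that for $u\le t$, up to an error with negligible Frobenius norm,
$$V^u=G_e^u\delta_e+\sum_{v<u}G_e^v\ \mathsf S\mathcal F_{u-1}\cdots\mathsf S\mathcal F_v\,\delta_e .$$
This is exact for $u=0$. If it holds for $u-1$, then $(\mathcal F_{u-1}V^{u-1})_e$ is negligible by the hypothesis and Lemma B.1. After linearizing (13) by (14), we may therefore replace $S^{(e)}$ by $S$. This gives the claim for $u$.

Insert the claim into (14) and take entry $e$. By Lemma B.1, every term containing $\mathsf S$ is negligible. $\Box$

**Lemma B.3.** *There are constants $C_{uv}$, with $C_{uu}=\sigma^2$, such that the following holds. Each diagonal entry of each even word converges in $L^2$ to a constant. This constant is the same as in the Gaussian model, in which the vectors $(G_e^u)_u$ are independent over $e$, centered and normal with covariances $C_{uv}$. Moreover,*
$$d_t=\lim_{n\to\infty}\mathbb E\operatorname{av}(G_e^{t+1}-G_e^t)^2$$
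*tends to zero as $t\to\infty$.*

**Proof.** We use induction on $t$. Assume the first assertion for words in $G^0,\dots,G^{t-1}$; for $t=0$ nothing is assumed. For $u<t$, the diagonal of $\mathcal F_u$ then has the same constant limit as in the Gaussian model. By Gaussian integration by parts and (10), this limit is $\sigma^{-2}\int wf\,d\mu=0$.

So Lemma B.2 applies. In particular $F_e^u\simeq F_e^{u,(e)}$ for $u<t$, and hence
$$G_e^u\simeq a_uU_e+S_eF_e^{u-1,(e)}\qquad(u\le t).$$
Let $\omega_e$ be any $O(1)$ array with $\omega_e\simeq\omega_e^{(e)}$. Integrating over $(U_e,S_e)$ gives, for $u,v\le t$ and odd words $\phi$ in $G^0,\dots,G^t$,
$$\mathbb E\operatorname{av}\omega_eG_e^uG_e^v=\mathbb E\operatorname{av}\omega_e\big(a_ua_v/\rho+\gamma F_e^{u-1}F_e^{v-1}\big)+o(1), \tag{15}$$
$$\mathbb E\operatorname{av}\omega_eG_e^v\phi_e=\sum_u\mathbb E\operatorname{av}\omega_e(\nabla_u\phi)_{ee}G_e^uG_e^v+o(1). \tag{16}$$

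By the induction hypothesis, the row and column averages of the bracket in (15) converge to one constant, which we call $C_{uv}$. Choose
$$\omega_{(i,a)}=\big((G^u)^\top G^v/n\big)_{aa}-C_{uv}.$$
Then (15) says that $\mathbb E\operatorname{av}\omega_e^2\to0$. By exchangeability, each column average of $G_e^uG_e^v$ converges in $L^2$ to $C_{uv}$. The same argument applies to rows. We have $C_{00}=\sigma^2$, and (10) gives $C_{tt}=1/\rho+\gamma(R-1)=\sigma^2$ for $t\ge1$.

Now use a second induction, on word length. A nonempty even word has the form $(G^v)^\top\phi/n$ or $\phi(G^v)^\top/n$. Up to $O(1/n)$, the diagonal of $\nabla_u\phi$ is a sum of products of diagonal entries of shorter even words. So it converges to a constant $b_u$. Use (16), with $\omega$ equal to the column or row average of $G_e^v\phi_e$ minus $\sum_ub_uC_{uv}$. The diagonal entries of the two words then converge to
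$$\sum_ub_uC_{uv}\qquad\text{and}\qquad c\sum_ub_uC_{uv},$$
respectively. The Gaussian model obeys the same recursion, because (16) holds there by (14) with $V^u=G_e^u\delta_e$. This completes the induction.

For the last assertion, (15) and the first assertion give
$$d_{t+1}=\gamma\lim_n\frac{\mathbb E\|F(G)-F(G')\|_F^2}{np}.$$
Here $G,G'$ are Gaussian matrices with entry variance $\sigma^2$ and entrywise correlation $\theta$, where $d_t=2\sigma^2(1-\theta)$. Expanding in Hermite polynomials and using $1-\theta^j\le j(1-\theta)$ gives
$$\mathbb E\|F(G)-F(G')\|_F^2\le d_t\,\mathbb E\|\nabla F(G)\|_{\mathrm{HS}}^2,$$
where HS denotes the Hilbert–Schmidt norm.

With $W=G^\top G/n$, the derivative $\nabla F(G)$ is the map $H\mapsto Hf(W)$ plus an operator of rank at most $p^2$. That operator has norm at most $2\|W\|\sup|f'|$, the supremum being over the convex hull of the spectrum of $W$. The extreme eigenvalues of $W$ converge to the endpoints of $J$ (Bai and Silverstein, 2010), and $\|W\|$ has bounded moments. So (11) yields $d_{t+1}\le d_t/2$. $\Box$

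### B.3 An Approximate Stationary Point

Fix $t$ with $d_t<\eta^2$, and put
$$G=G^t,\qquad W=G^\top G/n,\qquad\tilde\Sigma=x(W)\in\mathcal S_2,\qquad\tilde Y=G(\tilde\Sigma+\gamma I)^{-1}.$$
By Lemma B.3 and the method of moments, the eigenvalue distribution of $W$ converges to $\mu$. Hence that of $\tilde\Sigma$ converges to $\nu$. By the preliminary bounds, the spectrum of $W$ lies in a fixed bounded interval with probability tending to one.

From now on, inequalities hold with probability tending to one, and $C$ depends only on $q$. We show that both terms of $\Gamma(\tilde\Sigma)$ are close to $(\tilde\Sigma+\tau I)^{-1}$.

**The First Term.** We have $\tilde Y/\rho-G=Gf_*(W)$. By (12) and the choice of $f$ and $t$,
$$\|G-U-S\circ(\tilde Y/\rho-G)\|_F\le C\eta\sqrt{np}.$$
The matrix on the left equals $\tilde Y/\rho$ at missing positions and $(\tilde Y\tilde\Sigma-\mathbf X)/\rho$ at observed positions. Here $P_i$ is the coordinate projection onto $o_i$, and $K_i=K_i(\tilde\Sigma)$ satisfies $K_i\tilde\Sigma P_i=P_i$. Therefore
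$$K_ix_i-\tilde y_i=K_iP_i(x_i-\tilde\Sigma\tilde y_i)+(K_i\tilde\Sigma-I)(I-P_i)\tilde y_i,$$
which gives
$$\|Y(\tilde\Sigma)-\tilde Y\|_F\le C\eta\sqrt{np}. \tag{17}$$
By (9), $\tilde Y^\top\tilde Y/n=W(\tilde\Sigma+\gamma I)^{-2}$ differs from $(\tilde\Sigma+\tau I)^{-1}$ by $o_P(p)$ in nuclear norm. Together with (17), this yields
$$\big\|Y(\tilde\Sigma)^\top Y(\tilde\Sigma)/n-(\tilde\Sigma+\tau I)^{-1}\big\|_*\le C\eta p. \tag{18}$$

**The Second Term.** Let $\Phi=h(W)$ and $S_i=P_i/\rho-I$. From $P_i\tilde\Sigma K_i=P_i$ and $S_iK_i=\gamma K_i$ we obtain
$$(I-S_i\Phi)(\tilde\Sigma+\tau I)K_i=I+S_i .$$
Since $\|S_i\Phi\|\le\frac12$, there is a geometrically convergent expansion
$$\frac1n\sum_iK_i=(\tilde\Sigma+\tau I)^{-1}\Big(I+\sum_{j\ge0}M_j(I+\Phi)\Big),\qquad M_j=\frac1n\sum_iS_i(\Phi S_i)^j .$$

We claim that $\|M_j\|_F^2/p\to0$ in probability for each $j$. By uniform approximation on a bounded interval, it suffices to prove this when $h$ is a polynomial with $\int h\,d\mu=0$. The operator $H\mapsto H\Phi$ is then elementary, and its diagonal is negligible by Lemma B.3. Write
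$$\|M_j\|_F^2/p=\operatorname{av}S_e\chi_e,\qquad\chi_{(i,a)}=\big((\Phi S_i)^jM_j\big)_{aa}.$$
Set $S_e=0$ in the displayed factors $S_i$, from right to left. Each change contributes $O(1)(\Phi S_i\cdots S_i\Phi)_{aa}$, which is negligible by Lemma B.1, or directly if there is only one factor $\Phi$. Recomputing $\Phi$ and $M_j$ costs $O(n^{-1/2})$. So $\chi_e\simeq\chi_e^{(e)}$, and $\mathbb ES_e\chi_e^{(e)}=0$ proves the claim. Consequently,
$$\Big\|\frac1n\sum_iK_i-(\tilde\Sigma+\tau I)^{-1}\Big\|_*=o_P(p). \tag{19}$$

### B.4 Conclusion

By (18) and (19), $\|\Gamma(\tilde\Sigma)\|_*\le C\eta p$. Inequality (3) now gives
$$\|\hat\Sigma-\tilde\Sigma\|_F^2\le C\|\Gamma(\tilde\Sigma)\|_*\,\|\hat\Sigma-\tilde\Sigma\|\le C\eta p. \tag{20}$$
Since $\eta$ is arbitrary, the Hoffman–Wielandt inequality proves (a).

Integrating the identity $w=x+2\gamma-\tau+(\gamma-\tau)^2/(x+\tau)$ and using (9), we find
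$$\int x\,d\nu=1+\frac{q(R-1)^2}R,\qquad\int\frac{x^2}{x+\tau}\,d\nu=\int x\,d\nu-\rho\tau=\rho+q(R-1).$$
Since $\hat\Sigma\in\mathcal S_2$, the first formula proves (c).

For (b), stationarity gives $\|Y(\hat\Sigma)\|^2\le2n$. By (1), it follows that
$$\|Y(\hat\Sigma)-Y(\tilde\Sigma)\|_F\le C\sqrt n\,\|\hat\Sigma-\tilde\Sigma\|_F.$$
With (17) and (20), this yields $\|\hat{\mathbf X}-\tilde Y\tilde\Sigma\|_F^2\le C\eta np$. Hence, in probability,
$$\frac{\|\hat{\mathbf X}\|_F^2}{np}\to\int\frac{x^2}{x+\tau}\,d\nu=\rho+q(R-1).$$
The observed entries contribute $\rho$, so the imputed values have limiting mean square $R-1$. Given the observed data, the true missing values are independent standard normal variables. Their empirical variance therefore tends to one, and the mean squared imputation error tends to $1+(R-1)=R$. $\Box$
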